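# SOLVING THE CONVEX MODEL OF THE LOGIT-BASED STOCHASTIC USER EQUILIBRIUM WITH BPR COSTS AT AN EXPLICIT SUPERLINEAR RATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Zhang and Xiu proved, without a rate, that a projected conjugate gradient method converges for the convex model of the logit-based stochastic user equilibrium with BPR link costs. For the same model we give a deterministic method that accesses the paths only through network loadings. Let $q\ge1$ be at most the smallest BPR exponent, and let $\kappa$ be an explicit congestion number that scales with the logit parameter. Started from free flow, the method has error at most $(1+\sqrt{T^q/\kappa})^{-cT}$ after $T$ loadings, where $c>0$ depends only on $q$. This holds once $T$ exceeds $\kappa^{1/(q+2)}$ times a factor polylogarithmic in $\kappa$ and the number of paths. For quartic costs the exponent of $\kappa$ is $1/6$, against $1/2$ for accelerated gradient methods. The rate is optimal, up to the constant $c$, among deterministic loading-based methods that treat indistinguishable links alike. We count loadings only, and assume exact arithmetic and exact solution of convex subproblems in the link variables.

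**Key words:** *stochastic user equilibrium; convex model; superlinear convergence; oracle complexity*

**Mathematics Subject Classification:** *65K05; 90B20; 90C25; 90C60*

## 1 Introduction

Traffic assignment predicts how travel demands spread over a congested network. In the stochastic user equilibrium (SUE) of Daganzo and Sheffi (1977) [3], each traveler takes the path whose randomly perceived cost is smallest. Gumbel perception errors give the logit-based SUE. Fisk (1980) [5] described it by a convex program in the path flows, and Daganzo (1982) [2] by a program in the link travel times. Most algorithms for it repeat one operation, the network loading, which splits all demands among their paths at given link times.

Zhang, Zhang and Xiu (2019) [21] studied the link time model for Bureau of Public Roads (BPR) costs and proposed the modified projected conjugate gradient (mPCG) method. Their main theorem [21, Theorem 4.2] states that its iterates converge to the unique minimizer. It gives no rate. Gasnikov et al. (2015) [6] and Dvurechensky et al. (2016) [4] applied accelerated gradient methods to this model. The model is strongly convex on a box containing the solution, so the method of Nesterov (2013) [17] reaches error $\epsilon$ in $O(\sqrt\kappa\ln(\kappa/\epsilon))$ loadings. Here $\kappa$, defined in (2.4), is an a priori bound on the condition number that scales with the logit parameter. Bagchi and Boyles (2026) [1] proved asymptotic linear convergence for successive averages and local quadratic convergence for a path-based Newton method. Li et al. (2026) [12] and Yao and Zhang (2026) [20] developed solvers with Anderson acceleration for link-based models.

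Related progress has been made outside transportation. Jiang et al. (2023) [8], Wang et al. (2024) [19] and Mokhtari and Patitucci (2026) [15] proved global superlinear rates for quasi-Newton methods. Liu et al. (2023) [13] exploited the decay of Hessian eigenvalues. Karmarkar et al. (2026) [10] solved matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, which is the cube root of the condition number after smoothing and regularization. Their oracle multiplies by the matrix and by its transpose separately, which a loading does not do. To our knowledge, the accelerated bound above has remained the best global loading bound for the SUE that does not involve the number of links.

In this paper, we keep the model of [21] and replace the algorithm. Let $1\le q\le\min_a n_a$, where $n_a$ are the BPR exponents, and let $\nu\ge1$ bound the logarithm of the number of paths of each origin-destination (OD) pair. Starting from free flow, we obtain after $T$ loadings

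$$\mathrm{err}\le\Big(1+\sqrt{T^q/\kappa}\Big)^{-cT}\qquad\text{for all }T\ge C(\kappa\nu^q)^{1/(q+2)}\ln^3(2\kappa\nu),\tag{1.1}$$

where $c,C>0$ depend only on $q$. Thus the exponent $1/2$ of $\kappa$ falls to $1/3$ for every instance, to $1/4$ for the quadratic costs tested in [21], and to $1/6$ for quartic costs. We prove a matching lower bound for a class of deterministic methods that includes ours and the mPCG method started from free flow. These are results on the number of loadings in exact arithmetic, not on running time.

The method uses several known ideas. Its first phase combines the accelerated level method of Lan (2015) [11] with a regularized form of the inscribed ellipsoid method of Tarasov et al. (1988) [18]. Level methods that reject a move but keep its cut appear in [14], and cutting planes that adapt to the dimension spanned by the gradients appear in [7]. Controlling movement on all dyadic time scales through several earlier iterates is an idea of [10], the closest work in technique. The second phase uses a conjugate gradient potential like that of Karimi and Vavasis (2017) [9]. What we add is a proof that the cuts produced by logit loadings lie close to a subspace of small dimension, and a screening of the congested links that takes the exponent below $1/3$.

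Section 2 states the model and Section 3 rescales it. Section 4 analyzes the level method. Section 5 gives the complete algorithm and proves (1.1). Section 6 constructs the networks for the lower bound.

## 2 SUE Model Formulation

Consider a directed network with link set $\mathcal A$, $|\mathcal A|=m$. Each OD pair $w$ has a demand $D_w>0$ and a finite nonempty path set $\mathcal K_w$. Put $D=\sum_wD_w$. Let $\delta_{a,k}=1$ if path $k$ uses link $a$, and $\delta_{a,k}=0$ otherwise. Links on no path are deleted. The BPR functions are

$$t_a(x)=t_a^0\big[1+\beta_a(x/R_a)^{n_a}\big],\tag{2.1}$$

with $t_a^0,\beta_a,R_a>0$ and positive integers $n_a$. Their inverses are denoted by $x_a(\cdot)$. For link times $\mathbf t$ and a logit parameter $\theta>0$, let

$$c_k(\mathbf t)=\sum_a\delta_{a,k}t_a,\qquad\Phi_\theta(\mathbf t)=\frac1\theta\sum_wD_w\ln\sum_{k\in\mathcal K_w}e^{-\theta c_k(\mathbf t)}.$$

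Then $-\nabla\Phi_\theta(\mathbf t)$ is the vector of link flows produced by logit path choice. The convex model is

$$\min_{\mathbf t\ge\mathbf t^0}\ \hat h(\mathbf t):=\Phi_\theta(\mathbf t)+\sum_a\int_{t_a^0}^{t_a}x_a(r)\,dr.\tag{2.2}$$

By [21, Theorem 3.3 and (3.12)], it has a unique minimizer $\mathbf t^*$, and $\nabla\hat h(\mathbf t^*)=0$. The numbers $x_a^*=x_a(t_a^*)$ are the SUE link flows.

A *loading* is an evaluation of $\Phi_\theta$ and $\nabla\Phi_\theta$ at one point of $\mathbb R^m$. Since $\Phi_{\theta'}(\mathbf t)=(\theta/\theta')\Phi_\theta(\theta'\mathbf t/\theta)$, an evaluation with another logit parameter is also one loading. Computations that use only the link data and earlier loadings are carried out exactly and are not counted.

Fix $q\in[1,\min_an_a]$. Let $\bar x_a$ be an upper bound on the total demand of the OD pairs that can use link $a$, for instance $\bar x_a=D$. Put

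$$\alpha_a=\frac{3n_a}{\bar x_a}\big(t_a(\bar x_a)-t_a^0\big)^{1/q},\qquad\nu=\max\{1,\max_w\ln|\mathcal K_w|\}.\tag{2.3}$$

For $q=1$ we have $\alpha_a=3t_a'(\bar x_a)$, and for $q=n_a$ we have $\alpha_a=3q(\beta_at_a^0)^{1/q}/R_a$. Take any $W$ with

$$W\ge D\max_k\sum_a\delta_{a,k}\alpha_a\qquad\text{and}\qquad\kappa:=\theta W^q\ge2.\tag{2.4}$$

The weights $\lambda_a=D\alpha_a/W$ have sum at most $1$ along every path, so $\lambda_a\le1$. We measure the error by

$$\mathrm{err}(\mathbf t)=W^{-q}\Big(\sum_a(t_a-t_a^*)^2/\lambda_a\Big)^{1/2}.$$

The Cauchy–Schwarz inequality gives

$$\theta\,|c_k(\mathbf t)-c_k(\mathbf t^*)|\le\kappa\,\mathrm{err}(\mathbf t)\quad\text{for every path }k.\tag{2.5}$$

Hence each logit path flow at $\mathbf t$ is within a factor $e^{\pm2\kappa\,\mathrm{err}(\mathbf t)}$ of its SUE value.

## 3 Scaled Convex Programming

We use the scaled delays $s=(\mathbf t-\mathbf t^0)/W^q$. For $\gamma>0$ define

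$$\phi_\gamma(s)=\frac1\gamma\sum_w\frac{D_w}D\ln\sum_{k\in\mathcal K_w}e^{-\gamma c_k(\mathbf t)/W^q},\qquad\psi_a(s_a)=\frac1{DW^q}\int_{t_a^0}^{t_a}x_a(r)\,dr.$$

Put $\psi=\sum_a\psi_a$, $F_\gamma=\phi_\gamma+\psi$ and $F=F_\kappa=\hat h/(DW^q)$. One loading evaluates $\phi_\gamma$ and its gradient. Let $U$ be the product of the intervals

$$U_a=\big[0,\ \min\{1,(t_a(\bar x_a)-t_a^0)/W^q\}\big].$$

Functions and sets keep their names under changes of coordinates.

**Lemma 3.1.** *The following statements hold.*

(i) *$\sum_a(s_a^*)^{1/q}\le1/3$, $s^*\in U$, and $F(0)-F(s^*)\le1/3$.*

(ii) *For $0<\tau\le1$, we have $\psi_a''\ge1/(\lambda_a\tau^{q-1})$ on $U_a\cap(0,3\tau^q]$. In particular, $\psi_a''\ge1/\lambda_a$ on $U_a\setminus\{0\}$.*

(iii) *$0\le\phi_\gamma-\phi_\kappa\le\nu/\gamma$ for $0<\gamma\le\kappa$.*

*Proof.* Since $n_a\ge q$, the ratio $(t_a(x)-t_a^0)^{1/q}/x$ is nondecreasing. Also $t_a'(x)=n_a(t_a(x)-t_a^0)/x$. For $0<x\le\bar x_a$ it follows that

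$$(t_a(x)-t_a^0)^{1/q}\le\frac{\alpha_ax}3,\qquad t_a'(x)\le\frac{\alpha_a}3(t_a(x)-t_a^0)^{1-1/q}.\tag{3.1}$$

The flows $x_a^*$ come from feasible path flows, so $x_a^*\le\bar x_a$ and $\sum_a\alpha_ax_a^*\le W$. This gives the first two claims of (i). The partial derivatives of $\phi_\kappa$ lie in $[-1,0]$, and $\psi\ge0=\psi(0)$. Hence $F(0)-F(s^*)\le\sum_as_a^*\le1/3$.

By (3.1), $\psi_a''(s_a)=W^q/(Dt_a')\ge3/(\lambda_as_a^{1-1/q})$, which gives (ii).

For (iii), the quantity $\gamma^{-1}\ln\sum_{k\in\mathcal K_w}e^{\gamma y_k}$ is nonincreasing in $\gamma$, and it lies between $\max_ky_k$ and $\max_ky_k+\nu/\gamma$. □

Thus few links have large delays, and $\psi$ is strongly curved on the others. The next lemma finds the congested links from a rough approximation.

**Lemma 3.2.** *Let $0<\tau\le1$, and let $s\in U$ satisfy $F(s)-F(s^*)\le\tau^{q+1}/2$ or $\mathrm{err}(s)\le\tau^q$. Put $\mathcal H=\{a:s_a\ge2\tau^q\}$. Then $|\mathcal H|\le1/\tau$, and $s_a^*\le3\tau^q$ for $a\notin\mathcal H$.*

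*Proof.* Let $I_a$ be the part of the segment between $s_a$ and $s_a^*$ that lies in $[0,3\tau^q]$. We claim that $|I_a|\le\tau^q$. Under the second hypothesis this follows from $\lambda_a\le1$. Under the first it follows from

$$F(s)-F(s^*)\ge\psi_a(s_a)-\psi_a(s_a^*)-\psi_a'(s_a^*)(s_a-s_a^*)\ge\int_{I_a}|s_a-r|\,\psi_a''(r)\,dr\ge\frac{|I_a|^2}{2\tau^{q-1}},$$

where we used $\nabla F(s^*)=0$ and the convexity of every term of $F$. Consequently $s_a^*\le3\tau^q$ outside $\mathcal H$, and $s_a^*\ge\tau^q$ on $\mathcal H$. Lemma 3.1(i) now bounds $|\mathcal H|$. □

For a pair $(s,\tau)$ as in Lemma 3.2, we introduce *local coordinates*. Put $\rho=\tau^{q-1}$. Let $\omega_a=\lambda_a$ on $\mathcal H$ and $\omega_a=\rho\lambda_a$ elsewhere. A point $s'$ has coordinates $u_a=s_a'/\sqrt{\omega_a}$. We restrict the problem to

$$U'=\{s'\in U:s_a'\le3\tau^q\text{ for }a\notin\mathcal H\},$$

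which contains both $s$ and the solution $u^*$. By Lemma 3.1(ii), $\psi$ is $1$-strongly convex on $U'$ for the Euclidean norm of $u$.

The function $c_k/W^q$ is affine in $u$, with gradient $\ell_k=(\delta_{a,k}\sqrt{\omega_a})_a$. Let $P$ be the projector that sets the coordinates in $\mathcal H$ to zero. Then

$$\|\ell_k\|\le1,\qquad\|P\ell_k\|^2\le\rho,\qquad\sqrt\rho\,\|u-u^*\|\le\mathrm{err}(u)\le\|u-u^*\|.\tag{3.2}$$

For fixed $\gamma$, let $\pi_k(u)$ be the logit flow on path $k$ divided by $D$. Thus $\pi(u)$ is a probability vector on the set of all paths. Write

$$\mathcal D(u',u)=\phi_\gamma(u')-\phi_\gamma(u)-\nabla\phi_\gamma(u)^T(u'-u).$$

Square roots of vectors are taken entrywise.

**Lemma 3.3.** *For all $u,u',d\in\mathbb R^m$,*

$$\nabla\phi_\gamma(u)=-\sum_k\pi_k(u)\ell_k,\qquad0\preceq\nabla^2\phi_\gamma(u)\preceq\gamma\sum_k\pi_k(u)\ell_k\ell_k^T,\tag{3.3}$$

$$\|\nabla\phi_\gamma(u+d)-\nabla\phi_\gamma(u)-\nabla^2\phi_\gamma(u)d\|\le\gamma^2\|d\|^2,\tag{3.4}$$

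$$\big\|\sqrt{\pi(u')}-\sqrt{\pi(u)}\big\|^2\le\gamma\,\mathcal D(u',u).\tag{3.5}$$

*Proof.* For one OD pair, regard $\ell_k$ as a random vector under the logit distribution. The first three derivatives of the corresponding term of $\phi_\gamma$ are $D_w/D$ times, respectively, minus the mean, $\gamma$ times the covariance, and $-\gamma^2$ times the third central moment. This gives (3.3).

A mixed third central moment of three variables in $[-1,1]$ is at most $2$ in absolute value. Hence the Hessian is $2\gamma^2$-Lipschitz, and (3.4) follows.

Finally, direct substitution and the inequality $-\ln x\ge1-x$ give

$$\gamma\mathcal D(u',u)=\sum_k\pi_k(u)\ln\frac{\pi_k(u)}{\pi_k(u')}\ge2-2\sum_k\sqrt{\pi_k(u)\pi_k(u')},$$

which is (3.5). □

## 4 Multi-Point Level Method

We first describe how the method chooses its centers. Let $Q$ be a closed convex set in a Euclidean space, let $Z_0\in Q$, and let $\sigma>0$. Suppose that cuts with nonzero normals $v_0,\dots,v_{l-1}$ have been made at the centers $Z_0,\dots,Z_{l-1}$. Let $(Z_l,\Sigma_l)$ be the solution, and $\Theta_l$ the value, of

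$$\begin{array}{ll}\min&\Theta(Z,\Sigma):=\|Z-Z_0\|^2/\sigma^2+\operatorname{tr}(\Sigma-I)-\ln\det\Sigma\\[2pt]\text{s.t.}&Z\in Q,\quad\Sigma\succ0,\quad\sigma\sqrt{v_i^T\Sigma v_i}\le v_i^T(Z_i-Z)\quad(i<l).\end{array}\tag{4.1}$$

In the variables $(Z,\Sigma^{1/2})$ this is a convex program whose objective is strictly convex and has compact level sets. So it has a unique solution whenever it is feasible. Otherwise we put $\Theta_l=\infty$. Clearly $\Theta_0=0$. The following lemma adapts the volume estimate of [18].

**Lemma 4.1.** *Every cut increases the value of (4.1) by at least $1/5$.*

*Proof.* We may assume that $\Theta_{l+1}<\infty$ and, by scaling, that $\sigma=1$. Let $(Z,\Sigma)$ and $(Z',\Sigma')$ be the solutions for $l$ and $l+1$. Write $\Sigma=CC^T$ and $\Sigma'=C\Lambda^2C^T$, with $\Lambda$ positive and diagonal. Put $\bar Z=(Z+Z')/2$, $e=(Z'-Z)/2$, and

$$\Sigma^{(1)}=C\Lambda C^T+ee^T,\qquad\Sigma^{(2)}=\tfrac14C(I+\Lambda)^2C^T.$$

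For $i<l$, the slacks $b=v_i^T(Z_i-Z)$ and $b'=v_i^T(Z_i-Z')$ satisfy $b\ge\|C^Tv_i\|$ and $b'\ge\|\Lambda C^Tv_i\|$. Therefore

$$v_i^T\Sigma^{(1)}v_i\le bb'+\tfrac14(b-b')^2=\tfrac14(b+b')^2,\qquad v_i^T\Sigma^{(2)}v_i\le\tfrac14(b+b')^2.$$

So $(\bar Z,\Sigma^{(1)})$ and $(\bar Z,\Sigma^{(2)})$ are feasible for the $l$th program. We evaluate $\Theta$ at both points, using the parallelogram law and $\Lambda\preceq\frac14(I+\Lambda)^2\preceq\frac12(I+\Lambda^2)$. This gives

$$\Theta_l\le\frac{\Theta_l+\Theta_{l+1}}2-\max\Big\{\ln\big(1+e^T(C\Lambda C^T)^{-1}e\big),\ \sum_j\ln\frac{(1+\Lambda_{jj})^2}{4\Lambda_{jj}}\Big\}.$$

If some $\Lambda_{jj}\le1/2$, the second entry of the maximum is at least $\ln(9/8)$. Otherwise $C\Lambda C^T\preceq2\Sigma'$. The new cut gives $v_l^T\Sigma'v_l\le4(v_l^Te)^2$, hence $e^T\Sigma'^{-1}e\ge1/4$. The first entry is then at least $\ln(9/8)$. In both cases $\Theta_{l+1}-\Theta_l\ge2\ln(9/8)>1/5$. □

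Put $\Gamma=(\kappa\nu^q)^{1/(q+2)}$, and let $K=2^J$ be the least power of two with $K\ge24\Gamma$.

**Algorithm 4.2.** The procedure $\mathrm{LEVEL}(s,\eta)$

**Data:** $s\in U$ and $0<\eta\le1/8$ with $F(s)-F(s^*)\le4\eta$.

**Step 1.** Set $\gamma=\min\{\kappa,2\nu/\eta\}$ and $\tau=\max\{1/\Gamma,(8\eta)^{1/(q+1)}\}$. Pass to the local coordinates of $(s,\tau)$, and let $u^j$ be the point $s$ for all $j\le0$. Set

$$Q=\{(z,y):z\in U',\ y\ge\psi(z)\},\qquad Z_0=(u^0,\psi(u^0)),\qquad\sigma^2=\frac\eta{2JK},$$

$$\bar F=F_\gamma(u^0)-2\eta,\qquad\bar\Theta=JK\big(52+3\ln(1/\eta)\big),\qquad j=1,\qquad l=0.$$

**Step 2.** Write $Z_l=(z,y)$. With one loading, compute

$$\tilde u=\sum_{i=0}^{J-1}2^{-i-1}u^{j-2^i}+\frac zK,\qquad g=\nabla\phi_\gamma(\tilde u),\qquad B=\sum_{i=0}^{J-1}2^{-i-1}\mathcal D(u^{j-2^i},\tilde u).$$

If $F_\gamma(\tilde u)\le\bar F+\eta$, return $\tilde u$.

**Step 3.** If

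$$F_\gamma(\tilde u)+\frac B2\le\sum_{i=0}^{J-1}2^{-i-1}F_\gamma(u^{j-2^i})+\frac{\bar F}K,\tag{4.2}$$

accept $u^j=\tilde u$, set $j:=j+1$, and go to Step 2.

**Step 4.** Otherwise make the cut $v_l=(g,1)$, set $l:=l+1$, and solve (4.1). If $\Theta_l>\bar\Theta$, return $u^0$. Else go to Step 2.

Lemma 3.2 applies in Step 1 because $4\eta\le\tau^{q+1}/2$. The weights defining $\tilde u$ have sum $1$, so $\tilde u\in U'$. The parameters satisfy

$$\gamma\eta\le2\nu,\qquad|\mathcal H|\le K,\qquad800\gamma\nu\rho\le K^3.\tag{4.3}$$

Only the last inequality needs a check. If $\tau=1/\Gamma$, then $\gamma\nu\rho\le\Gamma^3$. Otherwise $\rho\le(16\nu/\gamma)^{(q-1)/(q+1)}$, so $\gamma\nu\rho\le16(\kappa\nu^q)^{2/(q+1)}\le16\Gamma^3$. Finally, $800\cdot16<24^3$.

The accepted points have the following property: their path flows all lie below one vector of small total mass.

**Lemma 4.3.** *If $u^1,\dots,u^n$ have been accepted, then $n\le JK$ and*

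$$\sum_k\max_{0\le j\le n}\pi_k(u^j)\le50J^2\nu.$$

*Proof.* Put $\varepsilon_j=F_\gamma(u^j)-\bar F$. Then $\varepsilon_j=2\eta$ for $j\le0$, and $\varepsilon_j>\eta$ for $1\le j\le n$. Let $B_j$ be the value of $B$ when $u^j$ was accepted. Sum (4.2) over $j$, using $\sum_{j=1}^n\varepsilon_{j-2^i}\le\sum_{j=1}^n\varepsilon_j+2^{i+1}\eta$. We obtain

$$\frac1K\sum_{j=1}^n\varepsilon_j+\frac12\sum_{j=1}^nB_j\le J\eta.$$

Hence $n\le JK$. With $p^j=\sqrt{\pi(u^j)}$, (3.5) and (4.3) also give

$$\sum_{j=1}^n\sum_{i=0}^{J-1}2^{-i}\|p^j-p^{j-2^i}\|^2\le8J\nu.\tag{4.4}$$

We now use a chaining argument of Rademacher–Menshov type. For $j_0\in\{0,\dots,K-1\}$, call a pair $(j,i)$ in (4.4) *selected* if $j\equiv j_0\pmod{2^i}$. This happens for a fraction $2^{-i}$ of the values $j_0$. So we can fix $j_0$ such that the sum of $\|p^j-p^{j-2^i}\|^2$ over the selected pairs is at most $8J\nu$.

Start from any index in $\{1,\dots,n\}$. For $i=0,\dots,J-2$ in turn, subtract $2^i$ if the current index is not congruent to $j_0$ modulo $2^{i+1}$. Then subtract $2^{J-1}$ repeatedly. Stop as soon as the index is nonpositive. The moves correspond to distinct selected pairs, and there are at most $3J$ of them because $n\le JK$. The Cauchy–Schwarz inequality, applied in each coordinate, yields

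$$\sum_k\max_j(p_k^j-p_k^0)^2\le3J\cdot8J\nu.$$

Since $\|p^0\|=1$, the sum in the lemma is at most $2+48J^2\nu\le50J^2\nu$. □

**Lemma 4.4.** *Algorithm 4.2 uses at most $JK+5\bar\Theta+3$ loadings and returns $s'\in U$ with $F(s')-F(s^*)\le\frac72\eta$.*

*Proof.* The count follows from Lemmas 4.1 and 4.3.

By Lemma 3.1(iii), $0\le F_\gamma-F\le\eta/2$. A point returned in Step 2 therefore satisfies $F(\tilde u)\le F(u^0)-\eta/2$, as required. If $F_\gamma(u^*)>\bar F-\eta$, then $F(u^0)-F(u^*)\le\frac72\eta$, and returning $u^0$ is also correct.

So assume $F_\gamma(u^*)\le\bar F-\eta$. We show that the procedure cannot stop in Step 4. Fix an execution of that step, and let $u^1,\dots,u^n$ be the points accepted so far. We construct a feasible point of (4.1) with center $Z^*=(u^*,\psi(u^*))$ and value at most $\bar\Theta$.

First we bound the depth of the cuts. Consider any cut $v=(g,1)$ made so far, with its center $Z=(z,y)$ and its values of $j$, $\tilde u$ and $B$. Let

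$$L(x)=\phi_\gamma(\tilde u)+g^T(x-\tilde u)+\psi(x).$$

The definitions in Step 2 and the convexity of $\psi$ give

$$F_\gamma(\tilde u)+B\le\sum_i2^{-i-1}F_\gamma(u^{j-2^i})+L(z)/K.$$

Since (4.2) failed, $L(z)>\bar F+KB/2$. Also $L(u^*)\le F_\gamma(u^*)\le\bar F-\eta$. Hence

$$v^T(Z-Z^*)\ge L(z)-L(u^*)\ge\mu:=\eta+KB/2.\tag{4.5}$$

Next we find one subspace that is close to all the cuts. Put

$$M=\sum_k\Big(\max_{0\le j'\le n}\pi_k(u^{j'})\Big)(P\ell_k)(P\ell_k)^T.$$

By Lemma 4.3 and (3.2), $\operatorname{tr}M\le50J^2\nu\rho$. Let $V$ be spanned by the coordinate vectors of $\mathcal H$, the gradients of $\phi_\gamma$ at $u^0,\dots,u^n$, and the $\min\{m,JK\}$ leading eigenvectors of $M$. Then

$$\dim(V\times\mathbb R)\le2JK+K+2\le3JK.$$

Every unit vector $e\perp V$ satisfies $Pe=e$ and $e^TMe\le50J\nu\rho/K$.

For the cut under consideration, write $p=\sqrt{\pi(u^{j-1})}$ and $\xi=\sqrt{\pi(\tilde u)}-p$. By (3.5), $\|\xi\|^2\le2\gamma B$. Since $e\perp\nabla\phi_\gamma(u^{j-1})$, (3.3) gives

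$$|g^Te|=\Big|\sum_k(2p_k\xi_k+\xi_k^2)\,\ell_k^Te\Big|\le2\|\xi\|\sqrt{e^TMe}+\sqrt\rho\,\|\xi\|^2.$$

By (4.3), it follows that

$$\operatorname{dist}(g,V)^2\le\frac{800J\gamma\nu\rho}KB+8\rho\gamma^2B^2\le JK^2B+\frac{K^3B^2}{50\eta}\le\frac{JK}\eta\mu^2.\tag{4.6}$$

Let $\Pi$ be the orthogonal projector onto $V\times\mathbb R$, and put $\Sigma^*=\eta\Pi+(I-\Pi)$. Using $\|v\|^2\le2$, $\mu\ge\eta$ and (4.6), we find

$$\sigma^2v^T\Sigma^*v\le\frac\eta{2JK}\Big(2\eta+\frac{JK}\eta\mu^2\Big)\le\mu^2.$$

By (4.5), the pair $(Z^*,\Sigma^*)$ is feasible for (4.1).

It remains to bound its value. Strong convexity gives $\|u^0-u^*\|^2\le8\eta$. Since $\phi_\kappa$ is $1$-Lipschitz in $u$,

$$|\psi(u^0)-\psi(u^*)|\le4\eta+\sqrt{8\eta}\le\tfrac32\sqrt{8\eta}.$$

Thus $\|Z^*-Z_0\|^2\le26\eta$, and $\Theta(Z^*,\Sigma^*)\le52JK+3JK\ln(1/\eta)=\bar\Theta$. □

## 5 Level Method with Conjugate Gradient Refinement

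Near the solution we take proximal Newton steps, computed from gradient differences. Define the increasing function

$$\Omega(x)=x\ln\big(1+\sqrt{x^q/\kappa}\big),\qquad x\ge0.$$

For $b\ge1$ it satisfies

$$b\,\Omega(x)\le\Omega(bx)\le b^{1+q/2}\,\Omega(x).\tag{5.1}$$

Put $r_0=(7\kappa^3(8q)^q)^{-4}$. For $0<r\le r_0$ let $N=N(r)=\lceil\Omega^{-1}(3\ln(1/r))\rceil$. Since $\Omega(x)\ge x\ln2$ when $x^q\ge\kappa$, we have $N\le\max\{2\kappa^{1/q},5\ln(1/r)\}$. Moreover $5\ln(1/r)\le8q\,r^{-1/(4q)}$. Hence $N^q\le\kappa(8q)^qr^{-1/4}$, and so

$$7\kappa^2N^q\le r^{-1/2}.\tag{5.2}$$

The next procedure works at a fixed point $u$, with $g=\nabla\phi_\kappa(u)$, $\zeta=r/(2m)$ and $h=\zeta/(2m\kappa^2)$. It builds an orthonormal list $e_1,e_2,\dots$. To *probe* the next vector $e_p$ means to compute, with one loading,

$$g_p=\frac{\nabla\phi_\kappa(u+he_p)-g}h,\qquad\tilde g_p=g_p+\zeta e_p+\sum_{j<p}(\tilde g_j^Te_p-g_p^Te_j)\,e_j.\tag{5.3}$$

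The correction makes these vectors the exact products of one positive semidefinite matrix with $e_1,e_2,\dots$, as we show below.

**Algorithm 5.1.** The procedure $\mathrm{CG}(s,r)$

**Data:** $s\in U$ and $r>0$ with $\mathrm{err}(s)\le r\le r_0$.

**Step 1.** Set $N=N(r)$. Pass to the local coordinates of $(s,1/N)$, let $u$ be the point $s$, and compute $g$. Define $\chi(d)=g^Td+\psi(u+d)$ if $u+d\in U'$, and $\chi(d)=\infty$ otherwise. Probe the coordinate vectors of $\mathcal H$.

**Step 2.** For $i=0,\dots,N$, do the following. Let $E$ and $\tilde E$ have as columns the vectors $e_j$ and $\tilde g_j$ obtained so far. Set

$$A_i=\tilde E(E^T\tilde E)^+\tilde E^T,\qquad d_i=\arg\min_d\big\{\chi(d)+\tfrac12d^TA_id\big\}.$$

Here $^+$ denotes the pseudoinverse, and $A_i=0$ if the list is empty. If $i<N$ and $d_i\notin\operatorname{range}E$, probe the normalized component of $d_i$ orthogonal to $\operatorname{range}E$.

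**Step 3.** Return $u+d_N$.

By (5.2), $r\le N^{-q}$. So Lemma 3.2 applies in Step 1, and $r\le\rho=N^{1-q}$.

**Lemma 5.2.** *Algorithm 5.1 uses at most $2N+1$ loadings and returns $s'\in U$ with $\mathrm{err}(s')\le r^{3/2}$.*

*Proof.* The count follows from $|\mathcal H|\le N$.

Let $A=\nabla^2\phi_\kappa(u)$. Complete the final list $e_1,\dots,e_p$ to an orthonormal basis. Define a symmetric matrix $X$ by $e_l^TXe_j=e_l^T(g_j-Ae_j)$ for $j\le p$ and $l\ge j$, and by $e_l^TXe_j=0$ for $j,l>p$. By (3.4), its Frobenius norm is at most $\sqrt{2m}\,\kappa^2h\le\zeta$. Put $\tilde A=A+X+\zeta I$. Comparing components in (5.3) shows, by induction on $j$, that $\tilde Ae_j=\tilde g_j$. By (3.2) and (3.3),

$$A\preceq\tilde A\preceq A+\frac rmI,\qquad\|\tilde A\|\le2\kappa,\qquad\operatorname{tr}(P\tilde AP)\le2\kappa\rho.\tag{5.4}$$

Let $\hat d$ minimize the $1$-strongly convex model $\chi(d)+\frac12d^T\tilde Ad$. Put $d^*=u^*-u$ and $\bar r=r/\sqrt\rho$, so that $\|d^*\|\le\bar r$. The vector $g+\tilde Ad^*-\nabla\phi_\kappa(u^*)$ is a subgradient of the model at $d^*$. Thus (3.4), (5.4) and (5.2) give

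$$\|\hat d-d^*\|\le2\kappa^2\bar r^2,\qquad\|\hat d\|\le2\bar r.\tag{5.5}$$

We now show that Step 2 is a conjugate gradient method, with exact subspace minimization, for the dual of this model. Put $G=\tilde A^{1/2}$ and

$$\Xi(y)=\tfrac12\|y\|^2+\chi^*(-Gy).$$

The convex conjugate $\chi^*$ has a $1$-Lipschitz gradient. The minimizer of $\Xi$ is $y^*=G\hat d$, and $\hat d=\nabla\chi^*(-Gy^*)$.

Let $Y_i$ be the range of $GE$ at the start of iteration $i$, and let $\Pi_i$ be the orthogonal projector onto $Y_i$. Then $A_i=G\Pi_iG$. For $y_i=\Pi_iGd_i$, the optimality of $d_i$ gives

$$d_i=\nabla\chi^*(-Gy_i),\qquad\nabla\Xi(y_i)=-(I-\Pi_i)Gd_i\perp Y_i.$$

So $y_i$ minimizes $\Xi$ on $Y_i$, and $Y_{i+1}$ is spanned by $Y_i$ and $\nabla\Xi(y_i)$. Consider the potential

$$\mathcal E_i=\Xi(y_i)-\Xi(y^*)+\tfrac12\operatorname{dist}(y^*,Y_i)^2.$$

We claim that $\mathcal E_N\le r^2\mathcal E_0$. If some $\nabla\Xi(y_i)$ with $i<N$ vanishes, then $\mathcal E_N=0$. Otherwise put $v_i=\nabla\Xi(y_i)/\|\nabla\Xi(y_i)\|$ and $b_i=\|Gv_i\|^2$. Along $v_i$, the derivative of $\Xi$ is $(1+b_i)$-Lipschitz. Hence

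$$\mathcal E_i-\mathcal E_{i+1}\ge\frac{\|\nabla\Xi(y_i)\|^2}{2(1+b_i)}+\frac{(v_i^Ty^*)^2}2\ge\frac{\nabla\Xi(y_i)^T(y_i-y^*)}{\sqrt{1+b_i}}\ge\frac{\mathcal E_i}{\sqrt{1+b_i}}.$$

The second inequality uses $v_i^Ty_i=0$, and the third uses the $1$-strong convexity of $\Xi$.

The $v_i$ are orthonormal and orthogonal to $Y_0$. By Step 1 this implies $Gv_i=PGv_i$. So $\sum_ib_i\le\operatorname{tr}(P\tilde AP)$, and the mean of $b_0,\dots,b_{N-1}$ is at most $2\kappa/N^q$. The function $1-(1+b)^{-1/2}$ is increasing, concave, and at most $(1+b^{-1/2})^{-1}$. The arithmetic-geometric mean inequality and Jensen's inequality give

$$\mathcal E_N\le\Big(1+\sqrt{N^q/(2\kappa)}\Big)^{-N}\mathcal E_0\le e^{-\Omega(N)/\sqrt2}\,\mathcal E_0\le r^2\mathcal E_0,$$

as claimed.

Since $0\in Y_0$ and $\nabla\Xi$ is $(1+2\kappa)$-Lipschitz, we have $\mathcal E_0\le(1+\kappa)\|y^*\|^2\le8\kappa(1+\kappa)\bar r^2$. Therefore, using $\kappa\ge2$,

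$$\|d_N-\hat d\|^2\le2\kappa\|y_N-y^*\|^2\le4\kappa\mathcal E_N\le24\kappa^4\bar r^4.$$

With (3.2), (5.5) and (5.2), we conclude that $\mathrm{err}(s')\le7\kappa^2\bar r^2=7\kappa^2N^{q-1}r^2\le r^{3/2}$. □

The complete method calls the two procedures in turn.

**Algorithm 5.3.** The two-phase algorithm for solving (2.2)

**Data:** The BPR functions, the bounds $\bar x_a$, and $q,\theta,D,W,\nu$. Set $s=0$ and $\eta=1/8$.

**Step 1.** While $8\eta>r_0^2$, set $s:=\mathrm{LEVEL}(s,\eta)$ and $\eta:=7\eta/8$.

**Step 2.** For $i=0,1,\dots$, set $s:=\mathrm{CG}(s,r_i)$ and $r_{i+1}=r_i^{3/2}$.

Let $\mathbf t^{(T)}=\mathbf t^0+W^qs$, where $s$ is the output of the last call completed within $T$ loadings.

**Theorem 5.4.** *Let $1\le q\le\min_an_a$, and let $\nu$ and $\kappa$ be as in (2.3) and (2.4). There are constants $c,C>0$, depending only on $q$, such that Algorithm 5.3, run in exact arithmetic with exactly solved subproblems, satisfies*

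$$\mathrm{err}(\mathbf t^{(T)})\le\Big(1+\sqrt{T^q/\kappa}\Big)^{-cT}\qquad\text{for all }T\ge T_0:=C(\kappa\nu^q)^{1/(q+2)}\ln^3(2\kappa\nu).$$

*In particular, $\mathbf t^{(T)}$ converges R-superlinearly to the unique minimizer of (2.2).*

*Proof.* All implied constants depend only on $q$. By Lemmas 3.1(i) and 4.4, the inequality $F(s)-F(s^*)\le4\eta$ holds throughout Step 1. When that step ends, Lemma 3.1(ii) gives $\mathrm{err}(s)^2\le8\eta\le r_0^2$.

Step 1 makes $O(\ln(1/r_0))$ calls, each with $O(JK\ln(1/r_0))$ loadings. We have $K<48\Gamma$, and both $J$ and $\ln(1/r_0)$ are $O(\ln(2\kappa\nu))$. So Step 1 uses at most $T_0/2$ loadings for a suitable $C\ge1$.

By Lemma 5.2, the $i$th call in Step 2 starts with error at most $r_i$. Put $z_i=\Omega^{-1}(3\ln(1/r_i))$. Then $z_i\ge1$, and this call uses at most $5z_i$ loadings. By (5.1), $z_{i+1}\ge(3/2)^{2/(q+2)}z_i$. Hence the calls $0,\dots,i$ together use at most $C'z_i$ loadings, for some $C'\ge1$ depending only on $q$.

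Let $T\ge T_0$, and let $i$ be the first call of Step 2 that is not completed within $T$ loadings. Then $C'z_i\ge T/2$. By (5.1),

$$\mathrm{err}(\mathbf t^{(T)})\le r_i=e^{-\Omega(z_i)/3}\le e^{-c\,\Omega(T)},\qquad c=\tfrac13(2C')^{-1-q/2}.\qquad\square$$

**Remark 5.5.** If $T^q\le\kappa$, then $\Omega(T)\ge(\ln2)\,T^{1+q/2}/\sqrt\kappa$. So for $1\le\ln(1/\epsilon)\le\kappa^{1/q}$, error $\epsilon$ is reached after

$$O\big(T_0+\kappa^{1/(q+2)}\ln^{2/(q+2)}(1/\epsilon)\big)$$

loadings. For a fixed instance and $\epsilon\to0$, the count is $O(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$.

The number $\kappa$ depends on $q$ and grows with the total demand. On a particular network, a bound that uses $m$ or the exact spectrum of the Hessian may therefore be smaller. Our constants are large, and we make no claim about practical speed.

## 6 Worst-Case Networks

Consider a deterministic method that receives a numbered list of the link data $(t_a(\cdot),\bar x_a)$ and the numbers $q,\theta,D,W,\nu$. It learns about the graph and the paths only through loadings. Before each loading it may *mark* one link. Two unmarked links are *twins* if they have the same data and received equal flows in every earlier loading. We call the method *blind* if each query point, and the output, assigns equal values to links that are twins at that moment.

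This restriction plays the role of the linear span assumption in Nesterov's lower bounds [16], whose chain construction inspires the example below. When started from free flow, successive averages, the mPCG method and accelerated gradient methods are blind, and need no marks. Algorithm 5.3 is also blind. It marks the links of $\mathcal H$ as it probes them. All its other operations are invariant under an exchange of twins, because its subproblems have unique solutions.

**Theorem 6.1.** *Let $n,T\ge1$ be integers, let $1\le q\le n$, and let $\kappa\ge2$. For every blind method there is an acyclic network with one origin, with all $n_a=n$, with $\nu=1$ and with the given $\kappa$, on which the output $\mathbf t$ after $T$ loadings satisfies*

$$\mathrm{err}(\mathbf t)\ge\frac1{16\kappa T}\Big(1+\sqrt{T^q/\kappa}\Big)^{-C_nT}.$$

*The constant $C_n$ depends only on $n$.*

*Proof.* Put $M=2T+2$ and take indices modulo $2M$. The network has an origin $o$, *spokes* $o\to v_i$, and *rim links* $v_i\to d_i$ and $v_{i+1}\to d_i$. The OD pair $(o,d_i)$, called pair $i$, has demand $1$ and two paths, through spokes $i$ and $i+1$. One further pair $(o,v_0)$ has demand $1/2$. Thus $D=2M+1/2\le9T$.

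Let $\theta=1$ and $\bar x_a=3$. The costs are $1+\beta x^n$ on the spokes and $1+\beta'x^n$ on the rim, where

$$\beta=\frac\kappa{3^n(2nD)^q},\qquad\beta'=\min\Big\{\beta,\frac1{3n}\Big\}.$$

Then $\alpha_a\le n(3^n\beta)^{1/q}$, so $W=\kappa^{1/q}$ satisfies (2.4).

We first show that the output gives equal costs to the two paths of pair $M-1$. Let $\mathcal S_l$ consist of the spokes $i$ with $l<i<2M-l$. Let $\mathcal R_l$ consist of the rim links of the pairs $i$ with $l\le i<2M-l$. If a query is constant on $\mathcal S_l$ and on $\mathcal R_l$, then the loading gives flow $1/2$ on $\mathcal R_{l+1}$ and flow $1$ on $\mathcal S_{l+1}$.

We choose the numbering inductively so that, after $l\le T$ loadings, each of $\mathcal S_{2l}$ and $\mathcal R_{2l}$ consists of mutual twins. This holds for $l=0$. Suppose that the method next marks a link of $\mathcal S_{2l}$. Exchange its number with that of a link in $\mathcal S_{2l}\setminus\mathcal S_{2l+1}$, and proceed likewise for a mark in $\mathcal R_{2l}$. An exchange of twins changes no earlier query or answer. The next query is then constant on $\mathcal S_{2l+1}$ and on $\mathcal R_{2l+1}$, which completes the induction.

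The output is therefore constant on $\mathcal S_{2T}$ and on $\mathcal R_{2T}$. These sets contain all four links of pair $M-1$, so its two paths have equal costs.

Now we estimate the equilibrium. Let pair $i$ send $1/2+y_i$ through spoke $i+1$, and let spoke $i$ carry $1+\xi_i$. Then $\sum_i\xi_i=1/2$. By uniqueness, the equilibrium is invariant under the reflection $i\mapsto-i$ of the spokes. Hence $\xi_{-i}=\xi_i$ and

$$\xi_0=\tfrac12-2y_0,\qquad\xi_M=2y_{M-1},\qquad y_{i-1}=y_i+\xi_i\quad(0<i<M).\tag{6.1}$$

The logit condition for pair $i$ is

$$\ln\frac{1+2y_i}{1-2y_i}+\beta'\big[(\tfrac12+y_i)^n-(\tfrac12-y_i)^n\big]=\beta\big[(1+\xi_i)^n-(1+\xi_{i+1})^n\big].\tag{6.2}$$

So $\xi_i-\xi_{i+1}$ has the sign of $y_i$. If $y_{M-1}\le0$, backward induction with (6.1) would give $\xi_i\le0$ for all $i$, contradicting $\sum_i\xi_i=1/2$. Thus $y_{M-1}>0$, and the same induction gives

$$\xi_0>\dots>\xi_M>0,\qquad\tfrac14>y_0>\dots>y_{M-1}>0.$$

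In particular, $\xi_0\ge1/(4M)$.

For $0<y_i<1/4$, the left side of (6.2) is at most $(16/3+2/3)y_i=6y_i$. The right side is at least $\beta(\xi_i-\xi_{i+1})$. With $\mu=\sqrt{6/\beta}$, this gives $\xi_i\le\xi_{i+1}+\mu^2y_i$ for $0\le i<M$. Put $b_i=\max\{\xi_{i+1},\mu y_i\}$. Then $\xi_i\le(1+\mu)b_i$, and (6.1) yields $b_{i-1}\le(1+\mu)^2b_i$ for $0<i<M$. Since $b_{M-1}\le2(1+\mu)y_{M-1}$, we obtain

$$\frac1{4M}\le\xi_0\le2(1+\mu)^{2M}y_{M-1}.$$

At equilibrium, the two path costs of pair $M-1$ differ by $\ln\frac{1+2y_{M-1}}{1-2y_{M-1}}\ge4y_{M-1}$. At the output they are equal. By (2.5),

$$\mathrm{err}(\mathbf t)\ge\frac{2y_{M-1}}\kappa\ge\frac{(1+\mu)^{-2M}}{4\kappa M}.$$

Finally, $M\le4T$ and $\mu\le A\sqrt{T^q/\kappa}$ with $A=\sqrt{6(54n)^n}$. As $1+Ax\le(1+x)^A$ for $x\ge0$, the theorem holds with $C_n=8A$. □

**Remark 6.2.** Let $T\ge T_0$. If $T^q\le\kappa$, then $\Omega(T)\ge(\ln2)\ln(2\kappa)$. Otherwise $\Omega(T)\ge T\ln2$. In both cases $\ln(16\kappa T)=O(\Omega(T))$. So, on networks with all $n_a=n$ and $\nu=1$, the best worst-case error of blind methods after $T\ge T_0$ loadings is

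$$\exp\Big(-\Theta\big(T\ln(1+\sqrt{T^q/\kappa})\big)\Big),$$

with constants depending only on $n$ and $q$.

For $T\le\kappa^{1/(q+2)}$ we have $\Omega(T)\le1$, and the lower bound exceeds $\kappa^{-3}$ when $\kappa$ is large. Algorithm 5.3 is below that error after $T_0$ loadings. Hence the exponent $1/(q+2)$ cannot be reduced for blind methods. We do not prove a lower bound for other methods, such as those that inspect the path sets directly.
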